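\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\U}{\mathbin{U}}
\newcommand{\sub}{\mathbf{sub}\,\phi}
\newcommand{\clos}{\mathbf{cl}\,\phi}
\newcommand{\rk}{\mathrm{rk}}

\title{A Simpler Completeness Proof for the Faster CTL* Tableau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reynolds's faster tableau for CTL* labels its nodes with only the formulas
that its rules produce. Its completeness was derived from that of an earlier
tableau, and so from a finite model theorem for CTL*. We give a short direct
proof of soundness and completeness, for the rules as published and with the
success checks applied to the finished tableau. It yields an explicit double
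exponential bound on branch length. No finite model theorem and no theorem
about automata or games is assumed. The main observation is that, if sets of
subformulas are read as binary numbers, then the true labelling of a path has
a smaller limit superior than any other locally consistent labelling.
\end{abstract}

\section{Introduction}

The branching-time logic CTL* \cite{EH86} adds quantifiers over paths to
linear temporal logic. Its satisfiability problem is complete for double
exponential time \cite{ES84,VS85,EJ88}. The usual decision procedures
determinise an automaton on infinite words and then solve a tree automaton
emptiness problem or a game \cite{EJ88,FLL13}.

Reynolds \cite{Rey13} gave a procedure of a more traditional kind: a tableau
in the shape of a finite tree with up-links, grown by simple rules. His main
result is that a formula is satisfiable exactly when the rules can build a
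successful tableau for it within certain bounds. Soundness is immediate from
the success conditions. Completeness is reduced to the completeness of an
earlier, Hintikka-style tableau \cite{Rey11}, which uses a finite model
theorem for CTL*.

Here we go directly from an arbitrary model to a tableau. We number the sets
of subformulas so that the true labelling of a path is the only locally
consistent one with least limit superior (Lemma~\ref{lem:least}). A counter
made of one set for each number finds this limit (Lemma~\ref{lem:counter}).
Keeping one representative for each value of the counter gives a finite graph
(Lemma~\ref{lem:guide}), and this graph tells us how to apply the rules. The
only general tools are K\"onig's lemma and ordinal ranks.

Several ingredients are old. Emerson and Sistla \cite{ES84} and Morgenstern
and Schneider \cite{MS08} exploit the fact that labellings are determined
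backwards. The sets in the counter are breakpoint sets \cite{MH84}. The
representatives are chosen by the signature method \cite{SE89,EJ91}, much as
in Kozen's finite model theorem \cite{Koz88}. Steering the rules by a fully
labelled structure is from \cite{Rey13}. What we believe to be new is the
characterisation by limit superior, and the counter based on it.

We use the system as it appears in \cite{Rey13}; we have not had access to the
longer report cited there. Two points of reading matter. The loop check LG is
taken in the semantic form in which \cite{Rey13} states it, and is applied to
the finished tableau. The rule PRED is taken as printed, so it can add an
empty set to a label without making that set a predecessor.
Section~\ref{sec:spare} shows why this freedom is needed.

Sections~\ref{sec:syntax} and~\ref{sec:hues} introduce the logic and its
labellings. Sections~\ref{sec:tableau} to~\ref{sec:build} recall the tableau
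and state the theorem. Completeness is proved in Section~\ref{sec:complete},
and Section~\ref{sec:compare} compares the proof with earlier ones.

\section{Syntax and Semantics}
\label{sec:syntax}

A \emph{structure} $M=(S,R,g)$ has a non-empty set $S$ of states, a relation
$R$ under which every state has a successor, and a set $g(s)$ of atoms for
each state. A \emph{fullpath} is an infinite $R$-path
$\sigma=\sigma_0\sigma_1\dots$, and $\sigma_{\ge i}$ is its suffix from
position $i$. Formulas are made from atoms by $\neg,\wedge,X,\U$ and $A$, and
are evaluated on fullpaths. The Boolean clauses are classical, and the others
are:
\begin{center}
\begin{tabular}{lll}
$\sigma\models p$ & iff & $p\in g(\sigma_0)$;\\
$\sigma\models X\alpha$ & iff & $\sigma_{\ge1}\models\alpha$;\\
$\sigma\models\alpha\U\beta$ & iff & for some $i$,
 $\sigma_{\ge i}\models\beta$ and $\sigma_{\ge j}\models\alpha$ for all $j<i$;\\
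$\sigma\models A\alpha$ & iff & every fullpath from $\sigma_0$ satisfies $\alpha$.
\end{tabular}
\end{center}
Besides the Boolean abbreviations we use $F\alpha=\mathbf{true}\U\alpha$,
$G\alpha=\neg F\neg\alpha$ and $E\alpha=\neg A\neg\alpha$. A formula is
\emph{satisfiable} if it holds on a fullpath of some structure.

\section{Hues, Colours and Threads}
\label{sec:hues}

Fix a formula $\phi$. List its subformulas as $\sub=\{\psi_1,\dots,\psi_m\}$,
with each formula after its proper subformulas. The closure $\clos$ consists
of these formulas and their negations. Put
\[
n=2^m\le 2^{|\phi|},\qquad N=2^{n(n+2)}\le 2^{2^{2|\phi|+1}}.
\]

\begin{definition}[hue, colour]
In a given structure, the \emph{hue} of a fullpath is the set of formulas of
$\clos$ that it satisfies. The \emph{colour} of a state is the set of hues of
the fullpaths from it.
\end{definition}

These are the \emph{actual} hues and colours of \cite{Rey13}; we need no
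others. The hues in a colour $c$ agree on atoms and on formulas $A\alpha$, and
they contain $A\alpha\in\sub$ iff they all contain $\alpha$. A \emph{letter}
is a set of atoms and $A$-formulas from $\sub$. The letter of $c$, or of a
state with colour $c$, consists of those that lie in its hues.

A \emph{pattern} is any subset $x$ of $\sub$. We identify it with the number
$1+\sum_{\psi_j\in x}2^{m-j}$ in $\{1,\dots,n\}$. Of two patterns, the larger
is thus the one containing the first formula on which they differ. We also
identify a hue with its intersection with $\sub$, which determines it. A
formula $\alpha\U\beta$ is \emph{pending} in $x$ if $\alpha\U\beta\in x$ and
$\beta\notin x$.

For a letter $a$ and a pattern $x$, define the pattern $y=a\cdot x$ by
recursion along $\sub$. An atom or $A$-formula is in $y$ iff it is in $a$, and
\begin{center}
\begin{tabular}{lll}
$\neg\alpha\in y$ & iff & $\alpha\notin y$;\\
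$\alpha\wedge\beta\in y$ & iff & $\alpha\in y$ and $\beta\in y$;\\
$X\alpha\in y$ & iff & $\alpha\in x$;\\
$\alpha\U\beta\in y$ & iff & $\beta\in y$, or both $\alpha\in y$ and
 $\alpha\U\beta\in x$.
\end{tabular}
\end{center}
For a set $Y$ of patterns, write $a\cdot Y=\{a\cdot x\mid x\in Y\}$.

\begin{definition}[thread]
A \emph{thread} of an infinite word $a_0a_1\dots$ of letters is a sequence
$\xi$ of patterns with $\xi_i=a_i\cdot\xi_{i+1}$ for all $i$. The \emph{true
thread} $\tau$ has as $\tau_i$ the set of subformulas true at position $i$ of
the word, when $A$-formulas are treated as atoms.
\end{definition}

Clearly $\tau$ is a thread, and no formula is pending in $\tau_i$ for all
large $i$. For the word of letters along a fullpath $\sigma$, the pattern
$\tau_i$ is the hue of $\sigma_{\ge i}$. In particular, if a state with colour
$c$ and letter $a$ has a successor with colour $c'$, then
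$a\cdot c'\subseteq c$.

We use K\"onig's lemma in the following form.
\begin{itemize}
\item[(K)] Let $Y_i$, for $i\ge i_0$, be sets of patterns with
$a_i\cdot Y_{i+1}\subseteq Y_i$, infinitely many of them non-empty. Then some
thread has $\xi_i\in Y_i$ for all $i\ge i_0$.
\end{itemize}
The entries before $i_0$ are simply computed backwards.

\begin{lemma}
\label{lem:least}
Let $\xi$ be a thread other than the true thread $\tau$ of the same word. Then
some formula is pending in $\xi_i$ for all large $i$, and
$\limsup_i\xi_i>\limsup_i\tau_i$.
\end{lemma}

\begin{proof}
Take the first formula in the list on which the threads differ somewhere, say
at position $i$. It has the form $\alpha\U\beta$, since every other kind of
formula is determined by the letters and by earlier formulas. The threads
agree everywhere on $\alpha$ and $\beta$. So a difference on $\alpha\U\beta$
at one position means that $\beta$ is absent there and that the difference
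persists at the next position. Hence, for all $j\ge i$, both threads omit
$\beta$ and they differ on $\alpha\U\beta$. As $\beta$ is never true again,
$\alpha\U\beta\notin\tau_j$. Therefore $\alpha\U\beta$ is pending in $\xi_j$,
and $\xi_j\ge\tau_j+1$.
\end{proof}

\section{Tableau}
\label{sec:tableau}

A \emph{phue} is any subset of $\clos$. Every node of a tree counts as one of
its own ancestors.

\begin{definition}[tableau]
A \emph{tableau} $(T,s,\eta,\pi)$ for $\phi$ is a finite rooted tree $T$ with
the following data.
\begin{itemize}
\item Each node $t$ has a non-empty list $\eta_t(0),\eta_t(1),\dots$ of phues.
Phue $0$ of the root contains $\phi$.
\item Each index $j$ of this list may have a \emph{successor} $s_t(j)$. This
is a child of $t$ or, by an \emph{up-link}, an ancestor of $t$. Every child is
a successor.
\item For each successor $u$ of $t$ there is a partial \emph{predecessor map}
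$\pi^t_u$ from the indices of $u$ to those of $t$. If $s_t(j)=u$ then
$\pi^t_u(0)=j$.
\end{itemize}
If $\pi^t_u(j')=j$, we call $\eta_u(j')$ a \emph{follower} of $\eta_t(j)$.
\end{definition}

A tableau is \emph{supported} if every index has a successor and every formula
in every phue meets its requirement in Figure~\ref{fig:rules}. This implies
that the labelling is supported in the sense of \cite{Rey13}.

\begin{figure}[ht]
\centering
\begin{tabular}{lll}
\hline
Rule & Formula in $P$ & Requirement\\
\hline
ATM, NAT & $p$, $\neg p$ & the same formula is in every phue of $t$\\
2NEG & $\neg\neg\alpha$ & $\alpha\in P$\\
CONJ & $\alpha\wedge\beta$ & $\alpha,\beta\in P$\\
DIS & $\neg(\alpha\wedge\beta)$ & $\neg\alpha\in P$; or $\neg\beta\in P$\\
NEX & $X\alpha$ & $\alpha$ is in every follower of $P$\\
NNX & $\neg X\alpha$ & $\neg\alpha$ is in every follower of $P$\\
UNT & $\alpha\U\beta$ & $\beta\in P$; or\\
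 & & $\alpha\in P$ and $\alpha\U\beta$ is in every follower of $P$\\
NUN & $\neg(\alpha\U\beta)$ & $\neg\beta,\neg\alpha\in P$; or\\
 & & $\neg\beta,\alpha\in P$ and $\neg(\alpha\U\beta)$ is in every follower of $P$\\
NEC & $A\alpha$ & $\alpha$ is in every phue of $t$\\
POS & $\neg A\alpha$ & $\neg\alpha$ is in some phue of $t$\\
\hline
\end{tabular}
\caption{Requirements for a phue $P$ of a node $t$.}
\label{fig:rules}
\end{figure}

\section{The LG Test, the NTP Check and Soundness}
\label{sec:sound}

A tableau in which every node has a successor is a structure, with $g(t)$ the
set of atoms in $\eta_t(0)$. It passes the \emph{LG test} if each phue of each
node $t$ is contained in the hue of some fullpath from $t$ in this structure.

It passes the \emph{NTP check} if the following hold for every cycle of nodes
along $0$-successors. First, if $\alpha\U\beta$ is in phue $0$ of a node on
the cycle, then $\beta$ is in phue $0$ of a node on the cycle. Second,
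whenever $P=\eta_t(0)$ and $Q=\eta_{s_t(0)}(0)$ with $t$ on the cycle,
\[
\begin{array}{ll}
X\alpha\in P\Rightarrow\alpha\in Q, &
\alpha\U\beta,\ \neg\beta\in P\Rightarrow\alpha\U\beta\in Q,\\
\neg X\alpha\in P\Rightarrow\neg\alpha\in Q,\quad &
\neg(\alpha\U\beta),\ \alpha\in P\Rightarrow\neg(\alpha\U\beta)\in Q.
\end{array}
\]

\begin{definition}[success]
A tableau is \emph{successfully finished} if every node has a successor, all
predecessor maps are total, no phue contains $\mathbf{false}$ or a formula
together with its negation, and LG and NTP are passed.
\end{definition}

\begin{lemma}
\label{lem:sound}
A formula with a successfully finished tableau is satisfiable.
\end{lemma}

\begin{proof}
Apply LG to phue $0$ of the root.
\end{proof}

\section{Building a Tree}
\label{sec:build}

Construction begins with a root whose only phue is $\{\phi\}$. Each line of
Figure~\ref{fig:rules} is a \emph{formula rule}: choose one of its
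alternatives and add the formulas that this asks for. For POS, the receiving
phue may be an existing one or a new one appended to the list of $t$. Three
further rules change the shape of the tableau.
\begin{description}
\item[SUCC.] If $s_t(j)$ is undefined, make it a new child $u$ with one empty
phue, and put $\pi^t_u(0)=j$. (In \cite{Rey13} this is the second clause of
NEX.)
\item[LOOP.] Replace a child $s_t(j)$ by an up-link to an ancestor $u$ of $t$,
and put $\pi^t_u(0)=j$. We only apply this to a child that has just been
created.
\item[PRED.] If $u$ is a successor of $t$ and $\pi^t_u(j')$ is undefined,
either define it to be an index of $t$, or append an empty phue to the list of
$t$.
\end{description}

\begin{theorem}
With the checks and rules just stated, the following are equivalent for every
CTL* formula $\phi$.
\begin{enumerate}
\item $\phi$ is satisfiable.
\item $\phi$ has a successfully finished tableau.
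\item The rules can build a supported, successfully finished tableau for
$\phi$ with at most $n\le2^{|\phi|}$ phues and successors at each node, and at
most $N\le2^{2^{2|\phi|+1}}$ nodes on each branch of the tree.
\end{enumerate}
\end{theorem}

Clearly (3) implies (2), and (2) implies (1) by Lemma~\ref{lem:sound}. The
next section proves that (1) implies (3).

In \cite{Rey13} the checks are also run on unfinished tableaux, to prune the
search. Every stage of our construction extends to a successful tableau, so it
survives any pruning that discards only tableaux with no such extension.

\section{Completeness Using a Counter}
\label{sec:complete}

Fix a structure $M$, of any size, in which some fullpath satisfies $\phi$.
Hues and colours are now those of $M$.

\subsection{The counter}

For each $k\ge1$ we keep a set $B_k$ of the patterns that can be reached
without exceeding $k$ since $B_k$ was last refilled. One more set, $B_0$,
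watches the pending formulas of a nominated hue. As in an odometer, a set is
refilled only when it and all lower sets are empty. Let $V_0$ be the set of
$\U$-formulas in $\sub$, and let $V_k=\{1,\dots,k\}$ for $1\le k\le n$.

\begin{definition}[record]
A \emph{record} is a tuple $r=(c,h,B_0,\dots,B_n)$, where $c$ is a colour,
$h\in c$, each $B_k\subseteq V_k$, and $B_n=V_n$. Its \emph{level} is the
least $\ell$ with $B_\ell\ne\emptyset$. It is an \emph{alarm} if $\ell=0$ or
$B_\ell\cap c=\emptyset$.
\end{definition}

Each of $c,B_0,\dots,B_{n-1}$ has at most $2^n$ possible values and $h$ has at
most $n$. So there are fewer than $N$ records.

\begin{definition}[step]
Let $r=(c,h,B_0,\dots,B_n)$ have level $\ell$, and let $a$ be the letter of
$c$. There is a \emph{step} from $r$ to the record
$r'=(c',h',B'_0,\dots,B'_n)$ if $a\cdot c'\subseteq c$ and, for each $k$,
\[
B'_k=\begin{cases}
V_k & \text{if } k<\ell,\\
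\{x\in V_k\mid a\cdot x\in B_k\} & \text{if } k\ge\ell \text{ and } k\ge1,\\
\{\psi\in B_0\mid\psi\text{ is pending in }h\}
 & \text{if } k=\ell=0 \text{ and } a\cdot h'=h,\\
\emptyset & \text{if } k=\ell=0 \text{ and } a\cdot h'\ne h.
\end{cases}
\]
The \emph{direction} of the step is the hue $a\cdot h'\in c$. The step is
\emph{nominated} if its direction is $h$.
\end{definition}

Note that this recipe always gives $B'_n=V_n$.

A \emph{run} is an infinite sequence of records $r_0r_1\dots$ joined by steps.
Write $c_i,h_i$ for the first two entries of $r_i$, write $a_i$ for the letter
of $c_i$, and let $\tau$ be the true thread of $a_0a_1\dots$. The run is
\emph{faithful} if
\begin{itemize}
\item[(F1)] $\tau_i\in c_i$ for all $i$; and
\item[(F2)] $\tau_i=h_i$ whenever all steps from position $i$ on are
nominated.
\end{itemize}

\begin{lemma}
\label{lem:counter}
Let $\lambda$ be the largest level that occurs infinitely often in a run. The
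run is faithful iff alarms of level $\lambda$ occur only finitely often.
\end{lemma}

\begin{proof}
We first show that $\lambda=0$ iff (F2) fails. If $\lambda=0$, then from some
point on $B_0$ is non-empty, all steps are nominated and $B_0$ can only
shrink. Some formula stays in it and is pending in $h_i$ for all large $i$.
This cannot happen in $\tau$, so (F2) fails. Conversely, if (F2) fails at $i$,
then $h_ih_{i+1}\dots$ is the tail of a thread other than $\tau$. By
Lemma~\ref{lem:least}, some formula is pending in it from some position on. If
$B_0$ is ever empty after that position, it is refilled and keeps that formula
for ever. So $\lambda=0$.

All records of level $0$ are alarms, so the lemma holds when $\lambda=0$. Now
let $\lambda>0$. Then (F2) holds and only (F1) is in question. Choose $i_0$
such that all levels from $i_0$ on are at most $\lambda$, and let $Y_i$ be the
set $B_\lambda$ of $r_i$. For $i\ge i_0$ we have
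$a_i\cdot Y_{i+1}\subseteq Y_i$, and infinitely many $Y_i$ are non-empty. By
(K), some thread passes through these sets. It is eventually at most
$\lambda$, so $k=\limsup_i\tau_i\le\lambda$ by Lemma~\ref{lem:least}.

Suppose $k<\lambda$. Then $B_k$ is refilled at some time after $\tau$ has last
exceeded $k$. From then on $B_k$ always contains the current $\tau_i$, so the
level never again exceeds $k$. This contradicts the choice of $\lambda$. Hence
$k=\lambda$, and by Lemma~\ref{lem:least} \emph{$\tau$ is the only thread
through the sets $Y_i$, $i\ge i_0$.}

If (F1) holds, then $\tau_i\in Y_i\cap c_i$ for all $i\ge i_0$, so no alarm of
level $\lambda$ occurs from $i_0$ on. Conversely, if such alarms occur only
finitely often, then infinitely many of the sets $Y_i\cap c_i$ are non-empty.
Since $a_i\cdot c_{i+1}\subseteq c_i$, (K) gives a thread through these sets
for $i\ge i_0$, and it must be $\tau$. The same inclusion gives
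$\tau_i\in c_i$ for $i<i_0$.
\end{proof}

\subsection{A finite guide}

\begin{lemma}
\label{lem:guide}
For each record $r=(c,h,\dots)$ and each $d\in c$ we can choose a step
$r\to r^d$ with direction $d$, in such a way that every run made of chosen
steps is faithful.
\end{lemma}

\begin{proof}
We first let the choice depend on a fullpath of $M$. Form a graph whose
vertices are the pairs $(r,\sigma)$, where $r=(c,h,\dots)$ is a record and
$\sigma$ is a fullpath with hue $h$ from a state with colour $c$. Every record
occurs in a vertex. For each vertex and each $d\in c$, fix a fullpath
$\sigma^d$ from $\sigma_0$ with hue $d$, taking $\sigma^h=\sigma$. There is a
unique vertex $(r',\sigma^d_{\ge1})$ such that $r\to r'$ is a step, and this
step has direction $d$. Call that vertex the \emph{$d$-successor} of
$(r,\sigma)$. These successors are the edges of the graph. Levels and alarms
of vertices are those of their records.

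The records along any infinite path of this graph form a faithful run. Indeed,
the first states of its fullpaths form a fullpath $\rho$ of $M$, and $\tau_i$
is the hue of $\rho_{\ge i}$. This gives (F1). If all steps from $i$ on are
nominated, then the fullpath in the $i$th vertex is $\rho_{\ge i}$ itself.
This gives (F2).

For $0\le k\le n$, write $u\prec_k v$ if there is a path $v=v_0,\dots,v_j=u$
such that $v_0,\dots,v_{j-1}$ have level at most $k$ and one of them is an
alarm of level $k$. An infinite descending chain would give a faithful run
with all levels at most $k$ and infinitely many alarms of level $k$, contrary
to Lemma~\ref{lem:counter}. So we can define ordinals
$\rk_k(v)=\sup\{\rk_k(u)+1\mid u\prec_k v\}$. For an edge from $v$ to $u$,
\begin{equation}
\label{eq:rank}
\begin{array}{ll}
\rk_k(u)\le\rk_k(v) & \text{if $v$ has level at most $k$},\\
\rk_k(u)<\rk_k(v) & \text{if $v$ is an alarm of level $k$}.
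\end{array}
\end{equation}
The first holds because $u'\prec_k u$ implies $u'\prec_k v$, and the second
because $u\prec_k v$.

Among the vertices with record $r$, choose one, $v(r)$, whose tuple
$(\rk_n,\dots,\rk_0)$ is lexicographically least. Let $r^d$ be the record of
the $d$-successor of $v(r)$.

Take a run $r_0r_1\dots$ of chosen steps, and let $\lambda$ be as in
Lemma~\ref{lem:counter}. We get from $v(r_i)$ to $v(r_{i+1})$ by following an
edge and then moving to the chosen vertex with the same record. For large $i$,
neither move increases $(\rk_n,\dots,\rk_\lambda)$ lexicographically: the
first by (\ref{eq:rank}), and the second by minimality. If $r_i$ is an alarm
of level $\lambda$, the first move decreases it. These tuples are well
ordered, so such alarms occur only finitely often. By Lemma~\ref{lem:counter}
the run is faithful.
\end{proof}

\subsection{Applying the rules}
\label{sec:apply}

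As we build the tableau, we give each node $t$ a record $r_t=(c_t,h_t,\dots)$,
with letter $a_t$, and each index $j$ of $t$ a hue $w_t(j)\in c_t$. We
maintain four invariants.
\begin{itemize}
\item[(I1)] $w_t$ is injective, $w_t(0)=h_t$, and $\eta_t(j)\subseteq w_t(j)$.
\item[(I2)] If $s_t(j)=u$, then $r_u=r_t^{\,w_t(j)}$.
\item[(I3)] If $\pi^t_u(j')=j$, then $w_t(j)=a_t\cdot w_u(j')$.
\item[(I4)] The nodes on a branch of the tree have distinct records.
\end{itemize}
Give the root any record whose hue $h$ contains $\phi$. Then make the
following moves, in any order, for as long as one of them changes the tableau.

\medskip\noindent\emph{Formulas.}
Apply a formula rule to $\eta_t(j)$, letting $w_t(j)$ settle any choice. For
DIS, add a formula that lies in $w_t(j)$. For UNT, take the first alternative
iff $\beta\in w_t(j)$. For NUN, take the first iff $\neg\alpha\in w_t(j)$. For
POS, pick a hue of $c_t$ containing $\neg\alpha$ and use the phue assigned to
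it, creating one if there is none. Each added formula lies in the hue assigned
to the phue that receives it. Within $t$ this follows from the semantics,
since $c_t$ is a colour. For followers it follows from (I3) and the definition
of $a\cdot x$.

\medskip\noindent\emph{Successors.}
If $s_t(j)$ is undefined, let $r=r_t^{\,w_t(j)}$ and apply SUCC. If an
ancestor of $t$ has record $r$, apply LOOP to it at once. Otherwise give the
new child the record $r$. In either case the successor $u$ has $w_u(0)=h_u$,
and (I3) holds because the step has direction $w_t(j)$. Different indices of
$t$ have different directions and hence different successors, so the values
$\pi^t_u(0)$ never clash.

\medskip\noindent\emph{Predecessors.}
If $\pi^t_u(j')$ is undefined, first use PRED to append one empty phue to $t$
for each hue of $c_t$ not yet in the range of $w_t$. By (I2),
$a_t\cdot w_u(j')\in c_t$, so this hue now has an index. Use PRED once more to
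make that index the value of $\pi^t_u(j')$.

\medskip
By (I1), each node has at most $n$ phues. By (I4), each branch has at most $N$
nodes, even counting a child about to be removed by LOOP. A completed move
only adds to the tableau, so the process stops. The final tableau is
supported, and its predecessor maps are total. Its phues are subsets of hues,
so they contain no contradiction. It has two further properties.
\begin{itemize}
\item[(P1)] If $t$ has a successor with more than one phue, then $w_t$ is onto
$c_t$. This is because only a predecessor move defines $\pi^t_u(j')$ for
$j'>0$.
\item[(P2)] If $\alpha\U\beta\in\eta_t(j)$ and $\beta\in w_t(j)$, then
$\beta\in\eta_t(j)$.
\end{itemize}

\subsection{Passing the checks}

By (I2) and Lemma~\ref{lem:guide}, the records along a fullpath $t_0t_1\dots$
of the final tableau form a faithful run. Let $\tau$ be its true thread. Every
edge from a node $t$ to $s_t(0)$ gives a nominated step. The \emph{nominated
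fullpath} of the index $j$ at $t$ goes from $t$ to $s_t(j)$ and then follows
$0$-successors for ever.

\begin{lemma}
\label{lem:trace}
Along any fullpath $t_0t_1\dots$ there are unique indices $j_i$ with
$w_{t_i}(j_i)=\tau_i$, and they satisfy $\pi^{t_i}_{t_{i+1}}(j_{i+1})=j_i$.
For the nominated fullpath of $j$ they are $j,0,0,\dots$.
\end{lemma}

\begin{proof}
If $w_{t_{i+1}}(j')=\tau_{i+1}$, then by (I3) the predecessor of $j'$ is
assigned $\tau_i$. As the maps $w_t$ are injective, it is enough to find
infinitely many $i$ with $\tau_i$ in the range of $w_{t_i}$. If $t_i$ has more
than one phue for infinitely many $i$, use (P1) and (F1). Otherwise the
fullpath eventually follows $0$-successors, and (F2) gives
$\tau_i=w_{t_i}(0)$ for all large $i$. On the nominated fullpath of $j$, (F2)
gives $j_i=0$ for $i\ge1$, and then $j_0=\pi^{t_0}_{t_1}(0)=j$.
\end{proof}

Call the sequence of phues $P_i=\eta_{t_i}(j_i)$ the \emph{trace} of the
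fullpath. Each $P_i$ is contained in the hue $\tau_i$ and has $P_{i+1}$ as a
follower. The trace of a suffix is the corresponding suffix of the trace. We
also have
\begin{equation}
\label{eq:until}
\text{if $\alpha\U\beta\in P_0$, then for some $i$ we have $\beta\in P_i$ and
$\alpha\in P_0,\dots,P_{i-1}$.}
\end{equation}
Indeed, $\alpha\U\beta\in\tau_0$, so there is a least $i$ with
$\beta\in\tau_i$. None of $P_0,\dots,P_{i-1}$ contains $\beta$. By support,
each of them contains $\alpha$ and passes $\alpha\U\beta$ to the next phue.
Then $\beta\in P_i$ by (P2).

\begin{lemma}
\label{lem:truth}
In the structure given by the final tableau, every fullpath $\rho$ satisfies
all formulas in the first phue $P_0$ of its trace.
\end{lemma}

\begin{proof}
We show by induction on $\psi\in\sub$, for all $\rho$ at once, that
$\psi\in P_0$ implies $\rho\models\psi$ and that $\neg\psi\in P_0$ implies
$\rho\not\models\psi$. Let $t$ be the first node of $\rho$.

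If $p$ or $\neg p$ is in $P_0$, it is in $\eta_t(0)$, which does not contain
both. This settles atoms. The cases of $\neg$, $\wedge$ and $X$ follow at once
from support and the induction hypothesis.

For $\alpha\U\beta\in P_0$, use (\ref{eq:until}). If
$\neg(\alpha\U\beta)\in P_0$, then by support $\neg\beta$ is in every $P_i$ up
to and including the first that contains $\neg\alpha$, or in all of them if
none does. So $\rho\not\models\alpha\U\beta$.

If $A\alpha\in P_0$, then $\alpha$ is in every phue of $t$. The trace of any
fullpath from $t$ begins with one of these, so that fullpath satisfies
$\alpha$. If $\neg A\alpha\in P_0$, then $\neg\alpha\in\eta_t(j)$ for some
$j$. The trace of the nominated fullpath of $j$ begins with this phue, so that
fullpath does not satisfy $\alpha$.
\end{proof}

By Lemmas~\ref{lem:trace} and~\ref{lem:truth}, every phue holds on its
nominated fullpath, so LG is passed. A fullpath that goes round a cycle of
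$0$-successors has the phues of index $0$ as its trace. So (\ref{eq:until})
gives the first condition of NTP. The second follows from support and the
absence of contradictions. The tableau is therefore successfully finished, and
the theorem is proved. \qed

\subsection{Why PRED adds spare phues}
\label{sec:spare}

This subsection is not needed for the theorem. We used the freedom in PRED
only to obtain (P1). Suppose it were removed, so that a phue appended by PRED
had to become the missing predecessor, with LOOP still applied only to new
children. Then statement (3) would fail for
\[
\phi=p\wedge X\neg p\wedge AGE(Xp\wedge XX\neg p)\wedge
A\bigl(\neg Gp\vee(Gp\wedge q)\bigr).
\]
This formula is satisfiable in the structure with two states, labelled
$\{p,q\}$ and $\emptyset$, and all four transitions. It implies $EGp$, and
hence $q$.

Suppose the restricted rules built a supported, successfully finished tableau
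for it. POS can only be applied to $E(Xp\wedge XX\neg p)$. So by LG, neither
the initial phue nor a phue created by POS contains $Gp$. A phue containing
$Gp$ passes it to all its followers, and each phue created by PRED has an
older follower of positive index. By induction on the time of creation, no
phue of positive index contains $Gp$. Thus no phue of the root contains
$Gp\wedge q$. There is no other way for $q$ to enter a label, so $q$ is false
at the root, contradicting LG.

\section{Complexity and Comparisons}
\label{sec:compare}

Up to renaming of nodes, only finitely many tableaux respect the bounds of the
theorem, and each has at most $n^N$ nodes. LG can be checked by CTL* model
checking, which takes time polynomial in the structure and exponential in the
formula \cite{EL87}. So a bounded search decides satisfiability.

Triple exponential time is enough, as in \cite{Rey13}. Allow the entry $c$ of
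a record to be any set of patterns. There are then at most $N^{nN}$ partial
tables $(r,d)\mapsto r^d$. Try the construction of Section~\ref{sec:apply}
with each table and each initial record, abandon it if a prescribed move is
unavailable, and check the result.

The results on which \cite{Rey13} relies now follow as by-products. Run the
construction with all the hues of $c_t$ as the phues of $t$, listing $h_t$
first. The same checks succeed, and we obtain a Hintikka tableau.
Lemmas~\ref{lem:trace} and~\ref{lem:truth} do not use the tree shape, so they
also apply to the graph of chosen steps labelled in this way. That graph is a
model of $\phi$ with fewer than $N$ states.

Earlier proofs of such a bound first construct a deterministic automaton for a
linear-time property. Emerson and Sistla \cite{ES84} use a special
determinisation, while \cite{EJ88,FLL13} use general ones. Kupferman and Vardi
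\cite{KV05} remove determinisation from the algorithm but keep it in the proof
of the bound. One can substitute a later, direct translation of linear
temporal logic. These go through limit-deterministic automata and an ordering
of their runs \cite{EKRS17}, through a decomposition theorem for formulas
\cite{EKS18}, or through a chain of co-B\"uchi automata built level by level
\cite{EK24}. In each case one must still pass to trees, extract a finite
model, and turn it into a tableau.

Our counter can also be read as a deterministic parity automaton, and
Lemma~\ref{lem:guide} as the usual signature argument for positional
strategies. The closest constructions that we know are those of
\cite{ES84,MS08}, which also run several subset constructions over a backward
deterministic automaton. The comparison of two threads at their first
difference appears, for weak alternating automata, in the uniqueness proof of
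Preugschat and Wilke \cite{PW17}. The saving here comes from turning that
comparison into a numerical threshold. Each $B_k$ has a fixed meaning, so sets
are never created, merged, marked or reordered. The same counter handles
existential and universal path requirements, and the rules follow it with no
intermediate tableau system.

\section{Conclusion}

Completeness of the faster tableau, with a double exponential branch bound,
follows from three short lemmas on threads and a guided use of the rules. The
bound is far too large to help an implementation. It would be interesting to
know whether a counter of this kind, kept on phues instead of full patterns,
can supply the practical repetition check asked for in \cite{Rey13}.

\begin{thebibliography}{99}
\small

\bibitem{EK24} R.~Ehlers and A.~Khalimov. A naturally-colored translation from
LTL to parity and COCOA. arXiv:2410.01021.

\bibitem{EH86} E.~A.~Emerson and J.~Y.~Halpern. ``Sometimes'' and ``not
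never'' revisited: on branching versus linear time temporal logic.
\emph{J.~ACM} 33(1), 1986.

\bibitem{EJ88} E.~A.~Emerson and C.~S.~Jutla. The complexity of tree automata
and logics of programs. \emph{FOCS}, 1988.

\bibitem{EJ91} E.~A.~Emerson and C.~S.~Jutla. Tree automata, mu-calculus and
determinacy. \emph{FOCS}, 1991.

\bibitem{EL87} E.~A.~Emerson and C.-L.~Lei. Modalities for model checking:
branching time logic strikes back. \emph{Science of Computer Programming}
8(3), 1987.

\bibitem{ES84} E.~A.~Emerson and A.~P.~Sistla. Deciding full branching time
logic. \emph{Information and Control} 61(3), 1984.

\bibitem{EKRS17} J.~Esparza, J.~K\v{r}et\'insk\'y, J.-F.~Raskin and
S.~Sickert. From LTL and limit-deterministic B\"uchi automata to deterministic
parity automata. \emph{TACAS}, 2017. arXiv:1701.06103.

\bibitem{EKS18} J.~Esparza, J.~K\v{r}et\'insk\'y and S.~Sickert. One theorem
to rule them all: a unified translation of LTL into $\omega$-automata.
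\emph{LICS}, 2018. arXiv:1805.00748.

\bibitem{FLL13} O.~Friedmann, M.~Latte and M.~Lange. Satisfiability games for
branching-time logics. \emph{Logical Methods in Computer Science} 9(4:5),
2013.

\bibitem{Koz88} D.~Kozen. A finite model theorem for the propositional
$\mu$-calculus. \emph{Studia Logica} 47(3), 1988.

\bibitem{KV05} O.~Kupferman and M.~Y.~Vardi. Safraless decision procedures.
\emph{FOCS}, 2005.

\bibitem{MH84} S.~Miyano and T.~Hayashi. Alternating finite automata on
$\omega$-words. \emph{Theoretical Computer Science} 32, 1984.

\bibitem{MS08} A.~Morgenstern and K.~Schneider. From LTL to symbolically
represented deterministic automata. \emph{VMCAI}, 2008.

\bibitem{PW17} S.~Preugschat and T.~Wilke. Backward deterministic and weak
alternating $\omega$-automata. arXiv:1701.01971.

\bibitem{Rey11} M.~Reynolds. A tableau-based decision procedure for CTL*.
\emph{Formal Aspects of Computing} 23(6), 2011.

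\bibitem{Rey13} M.~Reynolds. A faster tableau for CTL*. \emph{GandALF}, 2013.
arXiv:1307.4468.

\bibitem{SE89} R.~S.~Streett and E.~A.~Emerson. An automata theoretic decision
procedure for the propositional mu-calculus. \emph{Information and
Computation} 81(3), 1989.

\bibitem{VS85} M.~Y.~Vardi and L.~Stockmeyer. Improved upper and lower bounds
for modal logics of programs. \emph{STOC}, 1985.

\end{thebibliography}

\end{document}
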